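# Parking 3-sphere swimmer

Claude

*Autonomous unpublished manuscript*

## An elementary proof that optimal small strokes are ellipses

**Abstract.** This note concerns the parking 3-sphere swimmer ($\mathsf{sPr}_3$) at leading order in the range of small strokes. For this model, with nonzero propulsion coefficients, Alouges and Di Fratta showed that the strokes of least energy producing a given nonzero displacement are explicit ellipses. We give a short proof of their theorem, including the minimal energy and the description of all minimizers. We subtract from an arbitrary stroke an ellipse determined by its values at the times $0$ and $\pi$. The result then follows from one integration by parts, one use of the Cauchy–Schwarz inequality, and the fact that $\pi<4$. We also correct three details of the original statement.

## 1. Introduction

At low Reynolds number inertia plays no role, and a swimmer that retraces its shape changes returns to its starting point [Pur77]. To advance, it has to describe a loop, called a *stroke*, in the space of its shapes. Since the work of Lighthill [Lig52], strokes have been compared through the energy they dissipate, and finding the cheapest one for a given displacement is a problem of *optimal control*.

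We consider this problem for the *parking 3-sphere swimmer* ($\mathsf{sPr}_3$), which was proposed in [LM09] and proved controllable in [ADH+13]. Alouges and Di Fratta derived its leading-order dynamics for small strokes, and showed that the optimal strokes of the resulting model are ellipses [AD18, Theorem 12]. (We use the numbering of the October 2016 arXiv version.) Their proof expands the stroke in Fourier series, passes to a constrained problem in $\ell^2\times\ell^2$, reduces it to one in $\mathbb R^3\times\mathbb R^3$, and solves the latter.

Two other approaches are known for problems of this type. The first starts from the equations of the extremals. It is applied to the $N$-link swimmer in [ADG+19]. It also gives the sub-Riemannian distance to the center of a free step-two Carnot group ([Bro82], [RS16, Proposition 15]), which for three generators amounts to the minimal energy found below. On this route one needs the existence of a minimizer, a multiplier rule, and a comparison of all periodic extremals.

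The second approach is the closest to ours. After a linear change of variables, the problem is an isoperimetric one for closed curves that may intersect themselves. It can therefore be treated by the method of Hurwitz [Hur01], as is done for the Heisenberg group in [HZ15]. The work is then carried by Parseval's identity or by the sharp Wirtinger inequality. There are also arguments without Fourier series ([HLP52, §7.7], [Lax95]). They obtain the sharp constant by dividing by a sine, which requires care at its zeros, and the equality cases come from a differential equation.

The aim of this note is to show that none of these tools is needed. The excess of the energy over its expected minimum is a quadratic form, which does not change when a multiple of an expected minimizer is subtracted. This freedom allows us to pin the stroke at two opposite times. For a pinned stroke, bounding a triple product by the product of the lengths already leaves a positive margin. The lower bound and its equality cases thus come from the same line.

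The ingredients are classical. The estimate in Lemma 5 is the standard proof of Opial's inequality ([Opi60], [Ole60]; see also [Mal65]). Splitting a curve into a solution of the Jacobi equation and a remainder that vanishes at given times is a device of Morse theory [Mil63, §15]. A normalization at two opposite times also appears in [HLP52] and [Lax95]. Our contribution is only their combination, which we have not seen elsewhere. No result from these works or from [AD18] is used in the proof.

In section 2 we recall the minimization problem. In section 3 we state the theorem and prove it.

## 2. The optimal control problem for small strokes

The swimmer consists of three equal balls carried by extensible coplanar arms, which meet at angles of $2\pi/3$. Its shape is described by the vector $\xi\in\mathbb R^3$ of the elongations of the arms from a common reference length. Its position and orientation in the plane are described by $p\in\mathbb R^2\times\mathbb R$.

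Let $I:=[0,2\pi]$. A **stroke** is an element of $H^1_\sharp(I,\mathbb R^3)$, that is, an absolutely continuous curve $\xi\colon I\to\mathbb R^3$ with $\dot\xi\in L^2$ and $\xi(0)=\xi(2\pi)$. We write $\langle f\rangle:=\frac1{2\pi}\int_I f\,\mathrm dt$. We introduce the orthonormal vectors

$$\hat\tau_1:=\tfrac1{\sqrt2}(0,-1,1),\qquad \hat\tau_2:=\tfrac1{\sqrt6}(-2,1,1),\qquad \hat\tau_3:=\tfrac1{\sqrt3}(1,1,1),$$

and the matrices

$$U:=[\hat\tau_1|\hat\tau_2|\hat\tau_3],\qquad \Lambda_{\mathfrak g}:=\operatorname{diag}(\mathfrak g,\mathfrak g,\mathfrak g_\theta),\qquad \Lambda_{\mathfrak h}:=\operatorname{diag}(\mathfrak h,\mathfrak h,\mathfrak h_\theta).$$

Since $\hat\tau_1\times\hat\tau_2=-\hat\tau_3$, we have $\det U=-1$. The dissipation coefficients $\mathfrak g,\mathfrak g_\theta$ are positive. The propulsion coefficients $\mathfrak h,\mathfrak h_\theta$ are nonzero, as is implicit in [AD18, (63)].

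The problem is to minimize over $H^1_\sharp(I,\mathbb R^3)$ the **energy**

$$\mathcal G(\xi):=\int_I \Lambda_{\mathfrak g}U^{\mathsf T}\dot\xi\cdot U^{\mathsf T}\dot\xi\,\mathrm dt, \tag{1}$$

the **net displacement** $\delta p\in\mathbb R^3$ being given:

$$\Lambda_{\mathfrak h}U^{\mathsf T}\int_I\xi\times\dot\xi\,\mathrm dt=\delta p. \tag{2}$$

These are relations (60) and (61) of [AD18] in matrix form. We refer to that paper for their hydrodynamic origin; the theorem is a statement about (1) and (2) alone.

## 3. Energy minimizing strokes

Let us set

$$T:=\sqrt{2\pi}\,\Lambda_{\mathfrak g}^{1/2}U^{\mathsf T},\qquad \omega:=\operatorname{diag}\Big(\frac{\sqrt{\mathfrak g\mathfrak g_\theta}}{\mathfrak h},\frac{\sqrt{\mathfrak g\mathfrak g_\theta}}{\mathfrak h},\frac{\mathfrak g}{\mathfrak h_\theta}\Big)\delta p. \tag{3}$$

We write $\omega=|\omega|\hat\omega$, where $\hat\omega$ is a unit vector, chosen arbitrarily if $\omega=0$. We also use the inner product $(a,b)_{\mathfrak g}:=2\pi\Lambda_{\mathfrak g}a\cdot b$ and its norm $|\cdot|_{\mathfrak g}$.

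THEOREM 1 (Alouges and Di Fratta). *Let $\mathfrak g,\mathfrak g_\theta>0$, let $\mathfrak h,\mathfrak h_\theta\neq0$, and let $\delta p\in\mathbb R^3$. The minimum of $\mathcal G$ in $H^1_\sharp(I,\mathbb R^3)$ under the constraint* (2) *is attained and equals $|\omega|$. Up to an arbitrary additive constant, the minimizers are exactly the strokes*

$$\xi(t)=(\cos t)u+(\sin t)v,\qquad u:=\frac{U\Lambda_{\mathfrak g}^{-1/2}}{\sqrt{2\pi}}\sigma,\qquad v:=\frac{U\Lambda_{\mathfrak g}^{-1/2}}{\sqrt{2\pi}}(\sigma\times\hat\omega), \tag{4}$$

*where $\sigma\in\mathbb R^3$ is any vector such that*

$$\sigma\cdot\hat\omega=0,\qquad|\sigma|^2=|\omega|. \tag{5}$$

*Moreover,*

$$Tv\times Tu=\omega,\qquad (U^{\mathsf T}u,U^{\mathsf T}v)_{\mathfrak g}=0,\qquad |U^{\mathsf T}u|^2_{\mathfrak g}=|U^{\mathsf T}v|^2_{\mathfrak g}=|\omega|. \tag{6}$$

*In particular, if $\delta p\ne0$, the minimizers of zero mean are ellipses centered at the origin, in the plane of $u$ and $v$.*

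**Remark 2.** The wording differs from [AD18, Theorem 12] in three places, where the printed statement needs a correction.

- The additive constant is omitted there. Constants affect neither (1) nor (2), so centering at the origin is a normalization.
- The first relation in (6) is printed as $v\times u=\omega$. It holds, and is proved in [AD18, §5.4], for the rescaled vectors $Tu,Tv$.
- The other relations in (6) are printed without $U^{\mathsf T}$. They hold, and are proved in [AD18, (95)], for the coordinates of $u,v$ in the basis $(\hat\tau_i)$.

To see that the last two changes are needed, take $\delta p=e_3$ and $\sigma=\sqrt{|\omega|}\,e_1$. Then $v\times u$ is parallel to $\hat\tau_3$, whereas $\omega$ is parallel to $e_3$. Also $|u|^2_{\mathfrak g}=|\omega|(\mathfrak g+\mathfrak g_\theta)/(2\mathfrak g)$, which differs from $|\omega|$ unless $\mathfrak g=\mathfrak g_\theta$.

**Remark 3.** A shift of time in (4) rotates $\sigma$ about $\hat\omega$. Hence the minimizer is unique up to a time shift and an additive constant. The shift can be chosen so that $\sigma\cdot e_3=0$. Then $2\pi\,u\cdot v=\mathfrak g^{-1}\sigma\cdot(\sigma\times\hat\omega)=0$, so $u$ and $v$ are also orthogonal in the Euclidean sense, as announced in the abstract of [AD18].

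The proof has four steps. In STEP$_1$ (section 3.1) we remove the coefficients by a change of variables, as in [AD18]. In STEP$_2$ (section 3.2) we show that certain circles can be subtracted without changing the energy excess. In STEP$_3$ (section 3.3) we bound the excess of a pinned stroke from below. In STEP$_4$ (section 3.4) we choose the circle and conclude.

### 3.1. Normalization

Let $D:=\operatorname{diag}(\sqrt{\mathfrak g\mathfrak g_\theta},\sqrt{\mathfrak g\mathfrak g_\theta},\mathfrak g)$, so that $\omega=D\Lambda_{\mathfrak h}^{-1}\delta p$. For $a,b\in\mathbb R^3$ we have

$$\Lambda_{\mathfrak g}^{1/2}a\times\Lambda_{\mathfrak g}^{1/2}b=D(a\times b),\qquad U^{\mathsf T}a\times U^{\mathsf T}b=U^{\mathsf T}(b\times a).$$

The first identity is read off componentwise, and the second holds because $U$ is orthogonal with $\det U=-1$. The stroke $\eta:=T\xi$ therefore satisfies $\dot\eta\times\eta=2\pi DU^{\mathsf T}(\xi\times\dot\xi)$. The energy (1) and the constraint (2) become, respectively,

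$$\mathcal G(\xi)=\langle|\dot\eta|^2\rangle\qquad\text{and}\qquad\langle\dot\eta\times\eta\rangle=\omega. \tag{7}$$

For any stroke $\eta$, constrained or not, we define the **excess**

$$\mathcal E(\eta):=\big\langle\dot\eta\cdot(\dot\eta-\eta\times\hat\omega)\big\rangle=\langle|\dot\eta|^2\rangle-\hat\omega\cdot\langle\dot\eta\times\eta\rangle. \tag{8}$$

When the constraint holds, $\mathcal E(\eta)=\mathcal G(\xi)-|\omega|$.

### 3.2. Circles do not change the excess

For $\sigma\perp\hat\omega$, let $c_\sigma(t):=(\cos t)\sigma+(\sin t)\,\sigma\times\hat\omega$. This is a circle of radius $|\sigma|$ in the plane orthogonal to $\hat\omega$. Since $(\sigma\times\hat\omega)\times\hat\omega=-\sigma$, it satisfies

$$\dot c_\sigma=c_\sigma\times\hat\omega,\qquad\text{and hence}\qquad|\dot c_\sigma|^2=|\sigma|^2,\qquad\dot c_\sigma\times c_\sigma=|\sigma|^2\hat\omega. \tag{9}$$

LEMMA 4. *For every stroke $r$, every $m\in\mathbb R^3$ and every $\sigma\perp\hat\omega$, one has $\mathcal E(m+c_\sigma+r)=\mathcal E(r)$.*

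**Proof.** The constant $m$ does not contribute to (8), because the derivative of a stroke has zero mean. By (9),

$$\mathcal E(c_\sigma+r)=\big\langle(\dot c_\sigma+\dot r)\cdot(\dot r-r\times\hat\omega)\big\rangle=\mathcal E(r)+\big\langle\dot c_\sigma\cdot(\dot r-r\times\hat\omega)\big\rangle.$$

The last term vanishes, since an integration by parts gives

$$\langle\dot c_\sigma\cdot\dot r\rangle=-\langle\ddot c_\sigma\cdot r\rangle\overset{(9)}{=}-\langle(\dot c_\sigma\times\hat\omega)\cdot r\rangle=\langle\dot c_\sigma\cdot(r\times\hat\omega)\rangle.\qquad\square$$

### 3.3. Strokes pinned at two opposite times

LEMMA 5. *If $r$ is a stroke such that $r\times\hat\omega$ vanishes at $t=0$ and $t=\pi$, then $\mathcal E(r)\geqslant(1-\frac\pi4)\langle|\dot r|^2\rangle$.*

**Proof.** Cut $I$ into four intervals of length $\pi/2$, and let $J$ be one of them. It has an endpoint $t_0\in\{0,\pi,2\pi\}$, at which $r\times\hat\omega$ vanishes. Hence, on $J$,

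$$|r(t)\times\hat\omega|\leqslant|r(t)-r(t_0)|\leqslant\ell(t):=\Big|\int_{t_0}^t|\dot r(s)|\,\mathrm ds\Big|.$$

The function $\ell$ is absolutely continuous and monotone on $J$, with $\ell(t_0)=0$ and $|\dot\ell|=|\dot r|$ almost everywhere. Therefore

$$\int_J\dot r\cdot(r\times\hat\omega)\,\mathrm dt\leqslant\int_J|\dot\ell|\,\ell\,\mathrm dt=\frac12\Big(\int_J|\dot r|\,\mathrm dt\Big)^2\leqslant\frac\pi4\int_J|\dot r|^2\,\mathrm dt,$$

the last step being the Cauchy–Schwarz inequality. Summing over the four intervals proves the claim. $\square$

### 3.4. Identification of the minimizers

We now prove Theorem 1. Let $\xi$ satisfy (2), and let $\eta:=T\xi$. Set $m:=\frac12(\eta(0)+\eta(\pi))$, and let $\sigma$ be the orthogonal projection of $d:=\frac12(\eta(0)-\eta(\pi))$ onto $\hat\omega^\perp$. The remainder $r:=\eta-m-c_\sigma$ satisfies $r(0)=-r(\pi)=d-\sigma$, which is a multiple of $\hat\omega$. Lemmas 4 and 5 then give

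$$\mathcal G(\xi)-|\omega|=\mathcal E(\eta)=\mathcal E(r)\geqslant\Big(1-\frac\pi4\Big)\langle|\dot r|^2\rangle. \tag{10}$$

Since $\pi<4$, we obtain $\mathcal G(\xi)\geqslant|\omega|$. If equality holds, then $r$ is constant. In that case $\eta$ equals $c_\sigma$ up to a constant, and $|\sigma|^2=\mathcal G(\xi)=|\omega|$ by (7) and (9).

Conversely, let $\sigma$ satisfy (5). By (9), the circle $c_\sigma$ and its translates satisfy the constraint in (7) and have energy $|\omega|$. The minimum is therefore $|\omega|$, and the minimizers are exactly the translates of the strokes $T^{-1}c_\sigma$, which are those in (4).

Finally, $Tu=\sigma$ and $Tv=\sigma\times\hat\omega$ are orthogonal, have squared length $|\omega|$, and satisfy $Tv\times Tu=|\sigma|^2\hat\omega=\omega$. As $Ta\cdot Tb=(U^{\mathsf T}a,U^{\mathsf T}b)_{\mathfrak g}$ for all $a,b$, this is (6). If $\delta p\neq0$, then $\omega\ne0$, so $u$ and $v$ are linearly independent and (4) is a nondegenerate ellipse. $\square$

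**Remark 6.** Inequality (10) also applies to strokes that are not optimal. For every $\xi$ satisfying (2), with $\sigma$ computed from $\xi(0)$ and $\xi(\pi)$ as above, it gives

$$\mathcal G(\xi-T^{-1}c_\sigma)\leqslant\frac4{4-\pi}\big(\mathcal G(\xi)-|\omega|\big).$$

Thus, for $\delta p\ne0$, a stroke of nearly minimal energy is close, in the energy seminorm, to a scalar multiple of an optimal ellipse.
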